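# Deterministic Expander Routing in Almost Mixing Time: One Table for All Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In expander routing, every vertex $v$ sends and receives at most $\deg(v)$ tokens. The fastest known randomized $\mathsf{CONGEST}$ algorithm, due to Ghaffari and Li (DISC 2018), takes $\tau_{\rm mix}\cdot 2^{O(\sqrt{\log n})}$ rounds. The fastest known deterministic algorithm, due to Chang, Huang, and Su (PODC 2024), takes $\mathrm{poly}(\phi^{-1})\cdot 2^{O(\sqrt{\log n\log\log n})}$ rounds on graphs of conductance $\phi$. It replaces random walks by structures fitted to the input graph through cut-matching games.

We ask whether the random choices can instead be fixed once, before the graph is known. We show that one table of choices routes almost all tokens on every sufficiently well-mixing graph of a given size, and that the exceptions can be removed deterministically. This gives deterministic routing and sorting in $\tau_{\rm mix}\cdot 2^{O(\sqrt{\log n})}$ rounds, matching the randomized bound. More generally, for spectral gap $\gamma$ and $1/\sqrt{\log n}\le\epsilon\le1$, we answer queries in $O(\gamma^{-1}4^{1/\epsilon}\log^{12}n)$ rounds after $\gamma^{-1}n^{O(\epsilon)}$ rounds of preprocessing.

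The table has polynomial size but is not explicit. The vertices find it by exhaustive search, so our algorithms use the unrestricted local computation of the $\mathsf{CONGEST}$ model.

## 1 Introduction

In the $\mathsf{CONGEST}$ model, a network is a connected simple graph $G$ with $n$ vertices and $m$ edges. The vertices have distinct $O(\log n)$-bit identifiers and do not know the topology. In one round, each vertex may send a *word* of $O(\log n)$ bits over each incident edge. Only rounds are counted, and local computation is free.

We study two problems in which each vertex $v$ starts with at most $\deg(v)$ tokens of one word each.

- In *routing*, a token carries the identifier of its destination, and at most $\deg(v)$ tokens are addressed to $v$. All tokens must be delivered.
- In *sorting*, a token carries a key. The tokens must be redistributed, at most $\deg(v)$ to vertex $v$, so that the keys are nondecreasing in the order of the identifiers.

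Ghaffari, Kuhn, and Su [GKS17] gave a randomized routing algorithm that takes $\tau_{\rm mix}\cdot2^{O(\sqrt{\log n\log\log n})}$ rounds, where $\tau_{\rm mix}$ is the mixing time of the lazy random walk. Ghaffari and Li [GL18] reduced the second factor to $2^{O(\sqrt{\log n})}$. Through expander decompositions, routing has also become a basic tool for general graphs [CPSZ21].

Chang and Saranurak [CS20] gave the first subpolynomial deterministic algorithm. Chang, Huang, and Su [CHS24] improved it to $\mathrm{poly}(\phi^{-1})\cdot2^{O(\sqrt{\log n\log\log n})}$ rounds. They also obtained a tradeoff with preprocessing time $n^{O(\epsilon)}+\log^{O(1/\epsilon)}n$ and query time $\log^{O(1/\epsilon)}n$, up to factors $\mathrm{poly}(\phi^{-1})$. Their bound matches [GKS17] in its dependence on $n$, but falls short of [GL18].

The hierarchical decomposition and the shufflers of [CHS24] are computed from the graph in order to imitate random walks. This suggests the following question, which to our knowledge has not been considered.

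> Must a substitute for the random walks be fitted to the graph, or can one fixed list of choices serve all graphs?

### 1.1 Our Contribution

We show that a fixed list suffices for almost all tokens (Theorem 5.1), and that routing almost all tokens suffices for routing all of them. Let $\gamma$ denote the spectral gap of the lazy random walk on $G$.

**Theorem 1.1.** *Let $1/\sqrt{\log n}\le\epsilon\le1$. There is a deterministic $\mathsf{CONGEST}$ algorithm, with unrestricted local computation, that preprocesses $G$ in $\gamma^{-1}n^{O(\epsilon)}$ rounds and then solves every routing or sorting instance in $O(\gamma^{-1}4^{1/\epsilon}\log^{12}n)$ rounds. The hidden constants are absolute.*

Thus the factor $\log^{O(1/\epsilon)}n$ of [CHS24] becomes $4^{1/\epsilon}$ times a fixed polylogarithm. For example, when $\gamma^{-1}$ is polylogarithmic, $n^{O(1/\log\log n)}$ rounds of preprocessing give polylogarithmic queries. The following corollaries hold in the same model.

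**Corollary 1.2.** *Without preprocessing, routing and sorting can be solved deterministically in $\gamma^{-1}\cdot2^{O(\sqrt{\log n})}$ rounds. This is at most $\tau_{\rm mix}\cdot2^{O(\sqrt{\log n})}$ and at most $\phi^{-2}\cdot2^{O(\sqrt{\log n})}$.*

*Proof.* Take $\epsilon=1/\sqrt{\log n}$. Use the standard bound $\gamma^{-1}=O(\tau_{\rm mix})$ and Cheeger's inequality $\gamma\ge\phi^2/4$; see [LP17]. ∎

This is the bound of [GL18], including its linear dependence on the mixing time.

**Corollary 1.3.** *For $O(\log n)$-bit weights, a minimum spanning tree can be computed deterministically in $\tau_{\rm mix}\cdot2^{O(\sqrt{\log n})}$ rounds.*

*Proof.* The problem reduces deterministically to polylogarithmically many routing instances and additional rounds [CS20]; see also [CHS24, Section 1.1]. Apply Corollary 1.2. ∎

**Local Computation.** Our algorithm uses two objects of polynomial size: a table of choices and a family of hash functions. They depend only on numerical parameters. We prove that they exist, and every vertex finds the same ones by exhaustive search. All other local computation takes polynomial time. Exhaustive local search also occurs, on a smaller scale, in the cut player of [CHS24, Appendix B]. We do not know how to construct our table in polynomial time.

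### 1.2 Previous Results and Key Challenges

**Randomized Approach.** The algorithms of [GKS17, GL18] repeatedly split the vertices into $k$ groups and embed a random virtual graph on each group. There are about $\log n/\log k$ levels. In [GKS17], each level costs a polylogarithmic factor. In [GL18], a new virtual edge is made from a constant number of old ones, and each level costs a constant factor. The cut-matching games of [CS20, CHS24] lose a polylogarithmic factor per level, which explains the $\log\log n$ in their exponents.

**Challenge I – Too Many Graphs.** Fixing random bits by a union bound is classical [Adl78], and Chang, Kopelowitz, and Pettie [CKP19] applied it over all networks in the $\mathsf{LOCAL}$ model. There are up to $2^{O(m\log m)}$ relevant inputs. If an algorithm fails with probability $1/\mathrm{poly}(n)$, the usual amplification needs about $m$ repetitions.

**Challenge II – The Last Few Tokens.** For a *known* topology, near-optimal deterministic routing is possible [MS01, HPRSZ24]. The work closest to our method is that of Haeupler, Patel, Roeyskoe, Stein, and Zuzic [HPRSZ24]. They deliver a constant fraction of $r$ packets with failure probability exponentially small in $r\log n$. They then take a union bound over the demands and repeat on the remaining packets. Their tables depend on $G$.

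When $G$ is unknown, it must be included in the union bound. Its description does not get shorter as $r$ decreases, so this argument no longer covers the later repetitions.

### 1.3 Our Approach

**A Process with Additive Losses.** We recast the construction of [GL18] as a process on *probes*. A probe first takes a random walk. It then corrects its position, one block of address bits at a time, by taking over the path of another probe. A missing probe deprives at most one other probe of a path, so losses add across levels.

This lets us show that all but a small fraction of the messages arrive, except with probability $2^{-\Omega(m\log m)}$. The constant is large enough for a union bound over all graphs. The aim of partial success with exponentially small failure probability, and the method of bounding overloads, are adapted from [HPRSZ24].

**Keeping the Instance Large.** When $r$ source–destination pairs remain, we make about $m/(r\log m)$ copies of both ends of each pair. A short deterministic procedure spreads these copies over the graph. Corresponding copies then travel to a common hashed address. The resulting instance is always large, so the table connects most of the copies and hence at least half of the pairs.

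**Answering Queries.** During preprocessing we use this method to embed a hypercube. Queries are answered by sorting on the hypercube, following the reduction from routing to sorting in [CHS24].

## 2 Preliminaries

We write $\log$ for the base-two logarithm. We assume that $m$ exceeds a sufficiently large absolute constant, since otherwise the whole instance can be gathered at one vertex. Until Section 6.2, $\gamma$ denotes a lower bound on the spectral gap that all vertices know.

**Ports.** Each endpoint of each edge is a *real port*. Let $N=2^\ell$ be the power of two in $[2m,4m)$. Using a BFS tree, the vertices compute $n$ and $m$ and number the real ports in time linear in the diameter. Each of the first $N-2m$ real ports then creates one *dummy port* at its vertex.

The ports are numbered by $\Omega=\{0,\dots,N-1\}$, which we identify with $\{0,1\}^\ell$. A vertex $v$ has $w(v)\in[\deg(v),2\deg(v)]$ ports. By Cheeger's inequality, every connected graph has gap at least $1/(4m^2)$, so we may assume $\gamma\ge N^{-2}$.

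**Walks.** The *vertex partition* of $\Omega$ groups the ports of each vertex. The *edge partition* groups the two ports of each edge and leaves dummy ports as singletons. Set
$$t=\lceil14\gamma^{-1}\ln N\rceil,\qquad T=2t+1.$$
A *walk* consists of $T$ moves. Odd moves use the vertex partition, and even moves use the edge partition. Each move goes to a uniformly random port in the part containing the current port. Every move is doubly stochastic.

**Fact 2.1.** *A walk from any port ends at any given port with probability $(1\pm N^{-6})/N$. In particular, the diameter of $G$ is at most $T$.*

*Proof.* Two consecutive moves induce a lazy reversible chain on the vertices, with stationary distribution $w(v)/N$. Its gap is
$$\min_{f\text{ nonconstant}}\ \frac{\frac12\sum_{uv\in E}(f(u)-f(v))^2}{\min_c\sum_v w(v)(f(v)-c)^2}.$$
Replacing $w$ by $\deg$ gives the gap of the lazy walk on $G$, so this quantity is at least $\gamma/2$. After $t$ steps, the relative error of each transition probability is at most $N(1-\gamma/2)^t\le N^{-6}$. The last move selects a uniform port of the vertex reached. ∎

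**Schedules.** A *route* leads from one port to another and specifies which edge it crosses in which round. Waiting and changing ports within a vertex are free. A *schedule of length $C$* is a family of routes within $C$ rounds that uses each edge at most once per round in each direction. Each vertex stores the steps that involve it.

Running a schedule carries one word along each route. Schedules can be reversed, restricted to some of their routes, and concatenated.

**Parameters.** We set
$$b=\lceil\epsilon\ell\rceil,\quad k=2^b,\quad L=\lceil\ell/b\rceil,\quad d=k^4,\quad W=2^Ld,\quad \rho=\ell^5,\quad s=12N\ell.$$
Since $\log n\le\ell\le2\log n+1$, we have $\sqrt\ell\le b\le\ell$. Consequently,
$$2^{\sqrt\ell}\le k\le\min\{N,4n^{2\epsilon}\},\qquad L\le\min\{b,\lceil\sqrt\ell\,\rceil,\lceil1/\epsilon\rceil\},\qquad W\le k^5. \tag{1}$$
Also $N(T+1)\le N^4$.

**Tail Bounds.** We use two standard inequalities.

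- *Chernoff.* If $X$ is a sum of independent indicators and $R\ge6\,\mathbb E X$, then $\Pr[X\ge R]\le2^{-R}$.
- *Bounded differences* [McD89]. Suppose $X$ is a function of $q$ independent variables, and changing one variable changes $X$ by at most $1$. Then $\Pr[X\ge\mathbb EX+u]\le\exp(-2u^2/q)$ for $u\ge0$.

## 3 Reducing to Tasks on Ports

**Definition 3.1 (Task 1).** A permutation $\sigma$ of $\Omega$ is given, with $\sigma(x)$ known at port $x$. Build a schedule that has a route from every $x$ to $\sigma(x)$.

**Definition 3.2 (Task 2).** Each port holds at most one message, which has a *target* in $\Omega$. The *surplus* $\chi$ is the number of messages minus the number of distinct targets. Build a schedule that has a route from the port of a message to its target, for all but at most $N/\ell^3+6L\chi$ messages.

We solve Task 2 in Section 5 and Task 1 in Section 6. The next lemma shows that $\ell$ instances of Task 1 suffice for preprocessing.

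**Lemma 3.3.** *Suppose that, for each of the $\ell$ bit positions, the permutation flipping that bit has a schedule of length at most $C$. Then routing and sorting take $O(\ell^2C)$ rounds.*

*Proof.* Give each port two slots. The schedules simulate one dimension of the hypercube on these $2N$ slots in $O(C)$ rounds. Bitonic sort [Bat68] therefore sorts one record per slot in $O(\ell^2C)$ rounds, with blank records placed last. A sort can be undone by reversing its exchanges. A cyclic shift takes one sort, and prefix maxima take $\ell+1$ hypercube steps.

Each vertex $v$ creates *receipts* labeled $(\mathrm{ID}(v),j)$ for $1\le j\le\deg(v)$.

To solve a sorting instance, sort the tokens by key and, separately, the receipts by label. Attach each token to the receipt in the same slot, and undo the sort of the receipts.

To solve a routing instance, first sort the tokens by destination. A shift identifies the first slot of each run of equal destinations. Prefix maxima then tell each token its serial number $j$ within its run. Undo the sort, and label the token $(\mathrm{ID}(v),j)$, where $v$ is its destination. These labels are distinct, and $j\le\deg(v)$.

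Now sort tokens and receipts together by label, placing tokens first in ties. Every token immediately precedes its receipt. Attach it to that receipt by a shift, and undo the sort. ∎

## 4 Core Tools: Overloads, Spreading, and Hashing

### 4.1 Overloads

Our algorithm discards whatever arrives at an overloaded position. The following version of the bad-pattern argument of [HPRSZ24] bounds the loss.

**Lemma 4.1.** *Let $Q$ be an ordered set of at most $N^5$ positions. Each of finitely many travelers has a random itinerary, which is a subset of $Q$. Suppose that the itineraries are independent and that every position lies in at most $\mu$ itineraries in expectation, where $\mu\ge2\ell$.*

*Process the positions in order. Whenever more than $6\mu$ remaining travelers visit the current position, remove all of them. Then more than $s$ travelers are removed with probability at most $3\cdot2^{-s/2}$.*

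*Proof.* Suppose that exactly $u$ travelers are removed. The set $Z$ of positions where removals occur has size at most $u/(6\mu)$, and at least $u$ itineraries meet it.

For a fixed set $Z$ of at most this size, the expected number of itineraries meeting it is at most $u/6$. Hence at least $u$ meet it with probability at most $2^{-u}$. There are at most $(N^5+1)^{u/(6\mu)}\le2^{u/2}$ such sets. Finally, $\sum_{u>s}2^{-u/2}\le3\cdot2^{-s/2}$. ∎

### 4.2 Spreading

The next procedure is an application of conditional expectations. It uses no table and works for sets that are arbitrarily small.

**Lemma 4.2.** *Let $S\subseteq\Omega$ with $|S|\le N/4$. In $O(\ell T)$ rounds, one can deterministically build a schedule of length $O(\ell T)$ that takes the ports of $S$ to distinct ports outside $S$.*

*Proof.* We proceed in iterations. Let $S'\subseteq S$ consist of the ports that have no route yet. Let $Y$ consist of the ports outside $S$ at which no route ends yet. Then $|Y|\ge N/2$.

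Let $h_T$ be the indicator of $Y$. For $j=T,\dots,1$, let $h_{j-1}(x)$ be the average of $h_j$ over the part containing $x$ in move $j$, rounded down to a multiple of $1/(10T)$. Each value fits in a word, so this takes $O(T)$ rounds. By Fact 2.1, every port $x$ satisfies
$$h_0(x)\ge\tfrac12(1-N^{-6})-\tfrac1{10}\ge\tfrac14.$$

Place one pebble on each port of $S'$. In move $j$, a part containing $c$ pebbles places them on its $c$ ports with the largest values of $h_j$, breaking ties by port number. This takes $O(1)$ rounds and keeps the pebbles on distinct ports.

The $c$ largest values in a part sum to at least $c$ times their part's average. Hence the sum of $h_j$ over the pebbles after the move is at least the sum of $h_{j-1}$ before it. At least $|S'|/4$ pebbles therefore end in $Y$, and we keep their routes. After $3\ell$ iterations, $S'$ is empty. ∎

### 4.3 Hashing

We need a relaxed form of a perfect hash family [FK84].

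**Lemma 4.3.** *There are functions $g_1,\dots,g_{\ell^2}:\Omega\times\Omega\to\Omega$ with the following property. For every $K\subseteq\Omega\times\Omega$ with $|K|\le N/\ell$, some $j$ satisfies $|K|-|g_j(K)|\le6|K|/\ell$.*

*Proof.* Choose the functions independently and uniformly, and fix $K$ of size $\kappa\ge1$. Reveal the values of $g_j$ on $K$ one at a time. Each repeats an earlier value with conditional probability at most $1/\ell$. The number of repetitions is thus dominated by a binomial variable of mean $\kappa/\ell$, and exceeds $6\kappa/\ell$ with probability at most $2^{-6\kappa/\ell}$.

All the functions fail on $K$ with probability at most $2^{-6\kappa\ell}$. There are at most $2^{2\kappa\ell}$ sets of size $\kappa$, and $\sum_{\kappa\ge1}2^{-4\kappa\ell}<1$. ∎

Every vertex uses the lexicographically first such family.

## 5 Solving Task 2 Using a Fixed Table

**Theorem 5.1.** *There is a table, depending only on $N$, $T$, and $b$, with which the algorithm below solves every instance of Task 2 on every graph with $N$ ports and spectral gap at least $\gamma$. It takes $O(k^6T)$ rounds and builds a schedule of length $O(4^L\ell^5T)$.*

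### 5.1 The Algorithm

**Probes.** A probe has an *origin* in $\Omega$, a *target* in $\Omega$, and a *rank* in $\{0,\dots,L\}$.

- For each $0\le i<L$, every port $x$ launches $d_i=2^{L-1-i}d$ probes of rank $i$, with origin and target $x$.
- A port holding a message also launches $d$ probes of rank $L$, with the target of that message.

These numbers satisfy
$$d_i=d+\sum_{i<j<L}d_j,\qquad 2d_i\le W. \tag{2}$$
Each port launches at most $W$ probes. A probe is named by its origin and an index in $\{1,\dots,W\}$ that determines its rank. Names fit in a word.

**The Table.** The first part of the table has an entry in $\{0,\dots,N!-1\}$ for each possible probe name and each move. To move within a part of size $a$, the probe reduces this entry modulo $a$ and takes the port with that index in the part. The second part lists, for each port, $\rho$ indices in $\{1,\dots,d\}$.

If the entries are independent and uniform, the probes follow independent walks.

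**Step 1: Walking.** Every probe makes its $T$ moves. Whenever more than $6W$ live probes occupy one port after a move, all of them die.

The walk of a surviving probe is called a *segment*. Each live probe has a *path*, which initially consists of its own segment. The last port of its path is its *head*.

**Step 2: Relaying.** Let $\ell_i=\min\{ib,\ell\}$. *Block $i$* of an address consists of bits $\ell_i+1,\dots,\ell_{i+1}$. We run stages $i=0,\dots,L-1$ and maintain the following invariant.

> Before stage $i$, every live probe of rank at least $i$ has a path of $2^i$ segments. Its head agrees with its target on the first $\ell_i$ bits. No segment occurs twice among these paths.

A *cell* of stage $i$ is a pair $(y,a)$, where $y$ is a port and $a$ is a value of block $i$.

- A live probe of rank greater than $i$ is a *request* in $(y,a)$ if its head is $y$ and block $i$ of its target is $a$.
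- A live probe of rank $i$ is an *offer* in $(y,a)$ if its origin is $y$ and block $i$ of its head is $a$.

In each cell, port $y$ matches as many requests to offers as possible, in the order of their names. A matched request appends the offer's path to its own. Unmatched requests die. Probes of rank $i$ take no further part.

Consider a request matched in $(y,a)$. The offer has target $y$, so its head shares the first $\ell_i$ bits with $y$. The request's target shares these bits too. Both addresses have $a$ as block $i$, so the invariant is preserved. After the last stage, every live probe of rank $L$ has reached its target.

**Step 3: Thinning.** Each message creates $\rho$ *samples*. Each sample selects one of the message's $d$ probes, as specified by the second part of the table. Samples that select dead probes are discarded.

The others follow their selected paths simultaneously, one segment at a time and one move at a time. Whenever more than $36\cdot2^L\rho$ samples occupy a port, all of them are discarded. The routes of the surviving samples form the output schedule.

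**Lemma 5.2.** *For every table, the algorithm takes $O(k^6T)$ rounds, and its schedule has length $O(4^L\ell^5T)$.*

*Proof.* At most $6W$ probes leave a port in one move, so Step 1 takes $O(WT)$ rounds. The vertices record the moves. Afterwards, one word can be sent along every segment, in either direction, in $O(WT)$ rounds.

When two paths are joined, the port at the junction records which segments are consecutive. Since the paths share no segments, all paths of stage $i$ can be traversed in $O(2^iWT)$ rounds. A forward traversal brings each request's name and target to its head. A backward traversal tells each offer's origin its head. The matching is then local. Thus Step 2 takes $O(2^LWT)=O(k^6T)$ rounds.

Step 3 has $2^LT$ moves of $O(2^L\rho)$ rounds each. This gives the stated length, which is $O(k^6T)$ by (1). ∎

### 5.2 The Loss During Relaying

Step 2 is determined by the messages, the initial heads, and the set of initially dead probes. We first analyze it with uniform heads and a fixed dead set.

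**Lemma 5.3.** *Fix the messages, with surplus $\chi$, and a set $F$ of at most $s$ probes. Give the probes independent uniform initial heads, declare those in $F$ dead, and run Step 2. Except with probability $L\exp(-2Nk)$, the number of dead probes of rank $L$ at the end is at most*
$$d\left(\frac{3LN}{k}+L\chi\right). \tag{3}$$

*Proof.* **Independence.** We reveal the heads gradually. We claim that, given everything revealed before stage $i$:

- the set of live probes of rank at least $i$ is determined;
- their heads are independent, and each is uniform among the addresses that share the first $\ell_i$ bits with its target.

This holds for $i=0$. In stage $i$, reveal the entire head of each request, but only block $i$ of the head of each offer. This information determines the matching. The later bits of the offers' heads remain independent and uniform. Distinct requests inherit the heads of distinct offers, so the claim holds for $i+1$.

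**A balanced comparison.** For each target that occurs, designate one message with that target. The $\chi d$ probes of the remaining messages are *extra*. For each address that is not the target of a message, introduce $d$ *phantom* probes of rank $L$ with that target. Phantoms exist only in the analysis.

Call every probe that is not extra, including the phantoms, *standard*. By (2), every address is the target of exactly $d_i$ standard probes of rank greater than $i$, and of exactly $d_i$ probes of rank $i$.

Condition on the history before stage $i$. Give each dead or phantom standard probe of rank at least $i$ a fresh independent head, uniform among the addresses that share the first $\ell_i$ bits with its target. Assign all standard probes of rank at least $i$ to cells as though they were alive. Let $R_c$ and $O_c$ be the resulting numbers of requests and offers in cell $c$, and put
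$$U_i=\sum_c\max\{R_c-O_c,0\}.$$

Write $k_i=2^{\ell_{i+1}-\ell_i}\le k$. For each cell, $R_c$ and $O_c$ are independent, with
$$R_c\sim\mathrm{Bin}\bigl(d_i2^{\ell-\ell_{i+1}},\,2^{-(\ell-\ell_i)}\bigr),\qquad O_c\sim\mathrm{Bin}(d_i,1/k_i).$$
Both have mean $d_i/k_i$. Their difference therefore has mean zero and variance at most $2d_i/k_i$. There are $Nk_i$ cells, so
$$\mathbb EU_i\le Nk_i\sqrt{2d_i/k_i}\le N\sqrt{Wk}.$$

The variable $U_i$ depends on $2d_iN\le WN$ independent heads. Changing one head moves at most one probe between two cells, which changes $U_i$ by at most $1$. By bounded differences,
$$\Pr\bigl[U_i>2N\sqrt{Wk}\,\bigr]\le\exp(-2Nk). \tag{4}$$

**Adding the losses.** Let $D_i$ be the number of dead probes of rank at least $i$ after $i$ stages, excluding phantoms. Let $A_i$ of them have rank exactly $i$.

The actual cells are obtained from the comparison cells by deleting some requests, deleting $A_i$ offers, and adding at most $\chi d$ extra requests. Hence at most $U_i+A_i+\chi d$ requests are unmatched. The $A_i$ dead probes of rank $i$ are not counted in $D_{i+1}$, so
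$$D_{i+1}\le(D_i-A_i)+(U_i+A_i+\chi d)=D_i+U_i+\chi d.$$

We have $D_0\le s$ and $Wk\le k^6$. By (4), except with probability $L\exp(-2Nk)$,
$$D_L\le s+2LNk^3+L\chi d.$$
Since $s\le Nk^3$ and $d=k^4$, this implies (3). ∎

### 5.3 One Table for All Graphs

**Lemma 5.4.** *Fix a graph with $N$ numbered ports and gap at least $\gamma$, and fix an instance of Task 2. With a uniformly random table, the algorithm fails to solve the instance with probability at most $8\cdot2^{-6N\ell}$.*

*Proof.* **Step 1.** Let the itinerary of a probe be its full walk, continued even if the probe dies. A position is a pair consisting of a move number and a port.

The itineraries are independent. Each port launches at most $W$ probes and the moves are doubly stochastic, so each position has expected load at most $W$. By Lemma 4.1 with $\mu=W$, more than $s$ probes die with probability at most $3\cdot2^{-6N\ell}$.

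**Step 2.** The set of probes that die in Step 1 is correlated with the endpoints of the walks. We handle this by considering every possible set. Let $\mathcal B$ be the event that, for *some* set $F$ of at most $s$ probes, Step 2 violates (3) when started from these endpoints with dead set $F$. This event depends only on the endpoints.

There are at most $NW\le N^6$ probes. The number of choices of $F$ is therefore at most $(N^6+1)^s\le2^{84N\ell^2}$. By Fact 2.1, any tuple of endpoints has probability at most $(1+N^{-6})^{N^6}<3$ times its probability under the uniform distribution. Lemma 5.3 gives
$$\Pr[\mathcal B]\le3\cdot2^{84N\ell^2}\cdot L\exp(-2Nk)\le2^{-6N\ell},$$
because $k\ge2^{\sqrt\ell}$ and $\ell$ is large.

**Step 3.** Condition on the first part of the table, and suppose that (3) holds. The paths are now fixed, and the samples are independent.

In expectation, $\rho D_L/d$ samples select dead probes. By the Chernoff bound, at most $6\rho D_L/d+s$ do so, except with probability $2^{-s}$.

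A position now consists of a segment number, a move number, and a port. There are at most $2^LN(T+1)\le N^5$ positions. A sample that selects a dead probe has an empty itinerary. Each position lies on at most $6W$ paths, since the paths use distinct segments. Each path is selected by $\rho/d$ samples in expectation. Lemma 4.1 thus applies with $\mu=6W\rho/d=6\cdot2^L\rho$. Except with probability $3\cdot2^{-6N\ell}$, at most $s$ further samples are discarded.

A message lacks a route only if all its $\rho$ samples are discarded. Outside the four bad events above, the number of such messages is at most
$$\frac{6D_L}{d}+\frac{2s}{\rho}\le\frac{18LN}{k}+6L\chi+\frac{24N}{\ell^4}\le\frac{N}{\ell^3}+6L\chi.$$
The probabilities of these events sum to at most $8\cdot2^{-6N\ell}$. ∎

*Proof of Theorem 5.1.* Given the table, the execution is determined by the two partitions of $\Omega$ and by the target, if any, at each port. It does not depend on the contents of the messages. There are at most
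$$N^N\cdot N^N\cdot(N+1)^N\le2^{4N\ell}$$
such inputs. Call an input *admissible* if its walks of $T$ moves satisfy the estimate in Fact 2.1. That estimate is the only consequence of the spectral gap used in Lemma 5.4.

By a union bound, a random table fails on some admissible input with probability at most $8\cdot2^{-2N\ell}<1$. Hence some table succeeds on all of them.

There are finitely many tables and inputs, and both admissibility and success are decidable. Every vertex can therefore compute the lexicographically first successful table from $N$, $T$, and $b$, without communication. Lemma 5.2 gives the bounds. ∎

## 6 Solving Task 1

### 6.1 From Almost All Messages to All Pairs

**Theorem 6.1.** *Task 1 can be solved deterministically in $O(\ell^4k^6T)$ rounds, with a schedule of length $O(4^L\ell^9T)$.*

*Proof.* Split $\Omega$ into at most $2\ell$ fixed intervals, each of size at most $N/\ell$. We handle the pairs $(x,\sigma(x))$ in batches, according to the interval containing $\sigma(x)$. A pair in the current batch is *pending* until it has a route. Both of its ends will always know whether it is pending.

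We describe one iteration, which connects at least half of the pending pairs.

**Copying.** Count the pending pairs on the BFS tree, and let their number be $r\ge1$. Let $c$ be the largest power of two with $cr\le N/\ell$. Give the pair with destination $y$ the keys $(y,0),\dots,(y,c-1)$. The set $K$ of all keys has size
$$\kappa=cr\in\left(\frac N{2\ell},\frac N\ell\right].$$

Each pending source starts with the copy numbered $0$. For $j=0,\dots,\log c-1$, apply Lemma 4.2 to the occupied ports, and let copy $i$ create copy $i+2^j$ at the end of its route. The hypothesis of the lemma holds because $N/\ell\le N/4$.

This produces one *source copy* of each key, on distinct ports. Separately, the same procedure starting from the pending destinations produces one *destination copy* of each key.

**Meeting.** For each function $g_j$ of Lemma 4.3, solve Task 2 twice: once for the source copies and once for the destination copies. The copy of key $z$ has target $g_j(z)$. Send the keys along both resulting schedules. We call $(j,z)$ *successful* if both copies reach $g_j(z)$.

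For some $j$, both instances have surplus at most $6\kappa/\ell$. Theorem 5.1 applies to every input, so it does not matter that these instances may depend on earlier uses of the table. For this $j$, the number of unsuccessful keys is at most
$$2\left(\frac N{\ell^3}+\frac{36L\kappa}{\ell}\right)\le\kappa\left(\frac4{\ell^2}+\frac{72L}{\ell}\right)\le\frac\kappa2,$$
since $L\le\lceil\sqrt\ell\,\rceil$ and $\ell$ is large. Each pair has exactly $c$ keys, so at least $r/2$ pairs have a successful key.

**Recording the routes.** The meeting ports acknowledge successes by running the schedules backwards. The acknowledgments then travel backwards through the copying schedules. Whenever several acknowledgments reach one copy, only the lexicographically smallest $(j,z)$ is kept. Both ends of a pair thus learn the same smallest success, if there is one.

This success defines the route of the pair. It goes from the source to its copy of $z$, then to $g_j(z)$, and then backwards through the destination copy to the destination. All these routes fit in a concatenation of the schedules built in this iteration and their reversals.

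**Cost.** A batch is finished after $\ell+1$ iterations. Altogether there are $O(\ell^2)$ counts on the BFS tree, $O(\ell^3)$ applications of Lemma 4.2, and $O(\ell^4)$ applications of Theorem 5.1. Adding their running times and schedule lengths gives the stated bounds. ∎

### 6.2 The Analysis of Round Complexity

*Proof of Theorem 1.1.* Number the ports, and apply Theorem 6.1 to the $\ell$ permutations of Lemma 3.3. Since $T=O(\ell/\gamma)$, preprocessing takes
$$O(\ell^5k^6T)=\gamma^{-1}n^{O(\epsilon)}$$
rounds, by (1) and $\epsilon\ge1/\sqrt{\log n}$. By Lemma 3.3, each query takes
$$O(\ell^2\cdot4^L\ell^9T)=O(\gamma^{-1}4^{1/\epsilon}\log^{12}n)$$
rounds.

It remains to remove the assumption that the vertices know a bound on the gap. They try the values $1/2,1/4,\dots,N^{-2}$ in turn. The numbers of iterations and the load limits are fixed in advance, so a wrong guess cannot make a subroutine exceed its time bound. A trial is abandoned if spreading leaves a port without a route, or if a batch remains unfinished. The BFS tree detects both events.

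Any completed trial gives correct schedules, and the first guess that is at most the true gap succeeds. The costs of the subroutines form a geometric series. The polylogarithmically many uses of the BFS tree each take $O(\gamma^{-1}\log n)$ rounds, which is within the preprocessing bound. ∎
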